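# Unequal learning rates in a repeated unknown game: Convergence and cycling of decentralized task offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that offload tasks to shared fog nodes play a congestion game with client-specific costs, which in general has no potential. This work asks whether their actual play converges when each runs the bandit algorithm Exp3-IX, with implicit exploration proportional to its learning rate. With rates of the same order it can fail to. We give a game with seven clients and affine delays in which play started from uniform strategies cycles forever with positive probability. With rates that differ by distinct powers of $\log\tau$, with exponents in $[0,1)$, play converges to a pure Nash equilibrium in every such game without ties. This holds with probability tending to one if the clients start late in the schedule, with priors concentrated on arbitrary default nodes. It holds almost surely, from any prior, if they also reset their scores in frames $2,4,8,\dots$. Each client can draw its exponent privately, without knowing the game, and keeps expected regret $O(\sqrt\tau\log^2\tau)$. If rates differ only by constant factors, the spread needed for the default-node guarantee in all games with $N\ge7$ clients, at most three candidate nodes each and a small cost gap $\Delta$ is $\Delta^{-\Theta(N)}$.

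## I. Introduction

In vehicular fog computing, a client repeatedly picks a vehicular fog node (VFN) and observes only the delay of its own task. That delay grows with the number of clients on the node. It also depends on the client, through its radio link and its workload. The resulting game has a pure Nash equilibrium (NE), but selfish improvements can cycle [2]. The potential-function arguments behind most convergence results for no-regret learning are therefore unavailable.

Cho and Xiao [1] proposed to play this game with exponential weights and implicit exploration (Exp3-IX [3]), allowing each client its own rates. Their Proposition 1 asserts that the actual strategies converge almost surely to a NE. Its proof identifies the limit on the supposition that a limit exists.

This work shows that a limit need not exist, and that a suitable inequality among the learning rates restores convergence. The contributions are as follows.

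- **Separated rates converge** (Theorem 1). Consider any offloading game without ties and sufficiently separated rates from the family (2) below. Let the clients start in a late frame $T$, with priors concentrated on arbitrary default nodes. With probability $1-T^{-\Omega(1)}$, play converges to an explicitly identified pure NE, at rate $\tau^{-1/2+o(1)}$.
- **One tuning serves all games without ties** (Corollary 1). Privately drawn exponents, together with score resets in the frames $2^r$, give almost sure convergence and regret $O(\sqrt\tau\log^2\tau)$.
- **Rates of the same order can cycle** (Theorem 2). This happens with affine delays and arbitrarily weak congestion effects. Proposition 1 of [1] therefore does not hold as stated.
- **The required separation is determined up to a constant in the exponent** (Corollary 2). For rates that differ by constant factors, and at most three candidates per client, the guarantee of Theorem 1 needs a spread of $\Delta^{-\Theta(N)}$.

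The mechanism comes from implicit exploration. It prevents the score of a bad node from falling much more than $\frac12\log\tau$ behind. A client with rate $\eta$ thus waits on the order of $\log\tau/\eta$ frames before reacting to a change, and then completes its switch in the order of $1/\eta$ frames. The logarithm between these two scales leaves room for a hierarchy. Faster clients settle before a slower one reacts, while even the slowest client completes a switch before the fastest one responds.

Section II gives background. Sections III and IV describe the model and the algorithm. Section V states the results, Section VI presents the cycling game, and Section VII concludes. Proofs are in the Appendix.

## II. Background and Related Work

### A. Background: games and dynamics

There are clients $1,\dots,N$. Client $n$ has a candidate set $\mathcal K_n$ of at most $K$ nodes, where $K\ge2$. A profile $s$ assigns a node $s_n\in\mathcal K_n$ to each client, and the load of a node is the number of clients on it.

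**Definition 1** (Offloading game). Client $n$ pays $l_{nk}(x)\in(0,1]$ on node $k$ at load $x$, where $l_{nk}$ is nondecreasing. The game has *gap* $\Delta\in(0,1]$ if
$$|l_{nk}(x)-l_{nk'}(x')|\ge\Delta$$
for all $n$, all $k\ne k'$ in $\mathcal K_n$ and all feasible loads $x,x'$. It is *without ties* if it has some positive gap.

A node is *improving* for a client if moving there strictly lowers its cost. A profile is a pure NE if no client has an improving node.

**Definition 2** (Ordered path). Start from $s$. While one of the clients $1,\dots,j$ has an improving node, let the one with the smallest index move to its best response. The resulting sequence of profiles is $\Pi_j(s)$, and its last profile is $\Phi_j(s)$.

These paths are finite (see [4] and Lemma 1), so $\Phi_N(s)$ is a pure NE.

### B. Related work

Milchtaich [2] introduced these games. He proved that some best-response path leads to a NE from every profile, although other paths cycle. Brokkelkamp and de Vries [4] proved that ordered best-response paths are finite, whereas ordered better-response paths need not be. Ackermann and Röglin [5] studied random schedules by tracking overload and underload tokens. Lemma 1 uses this line of reasoning, and its finiteness statement is not new. Its other two statements are what we need to show that a learner with accumulated scores makes best responses.

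Convergence of exponential weights is known in congestion games with common costs [6] and, under bandit feedback, in potential games [7]. Later finite-time and last-iterate results [8]–[10] also concern games with a potential. For general games, strict equilibria are known to be locally attracting [11], [12], and replicator attractors have been related to the improvement graph [13]. These results do not give convergence from a distant profile. Payoff-based rules built on baselines and experimentation reach equilibrium in weakly acyclic games [14], but they are not designed to have low regret.

Leslie and Collins [15] introduced player-dependent rates as a way of stabilizing learning, with complete separation of time scales. Our proof uses an incomplete separation, with ratios $o(\log\tau)$. The cycles in [16] come from large constant steps, whereas the steps here vanish. Our piecewise linear limit is related to the link between replicator and best-response dynamics [17], with an added cap on score differences.

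To our knowledge, convergence of a no-regret exponential-weights algorithm from arbitrary default profiles had not been proved for the whole class in Definition 1.

## III. System Model and Problem Formulation

In each frame $\tau\ge2$, client $n$ draws a node from a distribution $p_n(\tau)$, independently of the others. It then observes only its realized cost $\ell_n(\tau)\in[0,1]$. Given the past and the chosen profile, the mean of this cost is the value in Definition 1. For example, a link rate $r_{nk}$, a workload $w_n$ and a CPU share $f_{nk}/x$ give the affine delay $1/r_{nk}+w_nx/f_{nk}$.

The model includes intermittent demand. Suppose each client is active independently with a common probability $\pi$, and an idle client records zero cost. The mean costs become $\pi\,\mathbb E\,l_{nk}(1+\mathrm{Bin}(x-1,\pi))$. These are again nondecreasing, and the gap then refers to them.

Candidate sets are fixed, and all clients know the frame number. The problem is to decide whether $p(\tau)=(p_n(\tau))_n$ itself converges to a NE. We write $\bar l_{nk}(\tau)$ for the expected cost of node $k$ to client $n$ against the other clients' distributions in frame $\tau$.

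## IV. Learning Based Offloading Strategies with Unequal Rates

### A. Completely uncoupled learning dynamics

Client $n$ keeps scores $y_{nk}$ and runs Exp3-IX:
$$
p_{nk}(\tau)=\frac{e^{-y_{nk}(\tau)}}{\sum_{k'}e^{-y_{nk'}(\tau)}},\qquad
y_{nk}(\tau+1)=y_{nk}(\tau)+\frac{\eta_n(\tau)\,\ell_n(\tau)\,\mathbb 1\{s_n(\tau)=k\}}{p_{nk}(\tau)+\gamma_n(\tau)} .\tag{1}
$$
This is Algorithm 1 of [1] for fixed candidate sets, with a constant demand weight absorbed into $\eta_n$. We take
$$
\eta_n(\tau)=\frac{c_n}{\sqrt\tau\,(\log\tau)^{\alpha_n}},\qquad \gamma_n(\tau)=\rho_n\eta_n(\tau),\tag{2}
$$
with constants $c_n,\rho_n>0$ and $\alpha_n\in[0,1)$. The usual tuning is $\alpha_n=0$, $\rho_n=1/2$. Put $\rho=\min\{1,\rho_1,\dots,\rho_N\}$. Scores never decrease, and they increase by at most $1/\rho$ per frame.

### B. Separation and anchoring

**Definition 3.** The rates are *$M$-separated* if the clients can be numbered so that, for each $n<N$, either $\alpha_n<\alpha_{n+1}$, or $\alpha_n=\alpha_{n+1}$ and $c_n\ge Mc_{n+1}$. We then use this numbering.

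Distinct exponents are $M$-separated for every $M$. Since $\alpha_n\in[0,1)$, every ratio of two rates is $o(\log\tau)$.

Let $L_\tau=\frac12\log\tau$. The *lag* of a node is $d_{nk}=y_{nk}-\min_{k'}y_{nk'}$. A node of lag zero is a *leader*.

**Definition 4.** A start in frame $T$ is *anchored at $s$* if
$$|y_{nk}(T)-y_{ns_n}(T)-L_T|\le\sqrt{L_T}\qquad\text{for all $n$ and all }k\ne s_n.$$
A *reset* in frame $T$ gives score $0$ to a current leader and score $L_T$ to all other nodes.

An anchored client thus gives prior weight $1$ to a default node of its own choice, and weight about $T^{-1/2}$ to each alternative.

## V. Convergence Analysis

### A. Convergence under separated rates

The first lemma concerns the game alone.

**Lemma 1** (Ordered paths). *In an offloading game without ties, the following hold along $\Pi_j(s)$.*

1. *After its first move, client $j$ never has more than one improving node.*
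2. *A node that client $j$ has left is never again improving for it.*

*In particular, client $j$ moves at most $K-1$ times and $\Pi_j(s)$ is finite.*

The proof is in Appendix A.

The second lemma concerns the learning rule alone. Let $W_t=\lceil\sqrt t\,e^{\sqrt{L_t}/4}\rceil$. Call a node *live* in frame $\tau$ if its lag is at most $L_\tau-\sqrt{L_\tau}$.

**Lemma 2** (Score estimates). *Suppose that realized costs lie in $[0,\sigma]$ with $\sigma\le1$, and that all lags in frame $T$ are at most $L_T+\sqrt{L_T}$. With probability $1-O(T^{-2})$, the following hold for all $n,k$.*

**(E1)** *For all $T\le t\le t'\le t+W_t$,*
$$\Big|\sum_{t\le\tau<t',\ k\text{ live}}\big[y_{nk}(\tau+1)-y_{nk}(\tau)-\eta_n(\tau)\bar l_{nk}(\tau)\big]\Big|\le\tfrac12 .$$

**(E2)** *For all $\tau\ge T$, $\ d_{nk}(\tau)\le L_\tau+L_\tau^{3/4}$.*

*Moreover, for fixed $\varepsilon>0$ and each $t\ge T$, the following fails with probability at most $t^{-\rho\varepsilon/(2\sigma)+o(1)}$.*

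**(E3)**$_t$ *For all $n,k$ and all $t\le r\le t'\le t+W_t$,*
$$y_{nk}(t')-y_{nk}(r)\le\sum_{r\le\tau<t'}\eta_n(\tau)\bar l_{nk}(\tau)+\varepsilon L_t .$$

The proof is in Appendix B. Together, the lemmas let us show that separated learners traverse the ordered path one move at a time.

**Theorem 1** (Convergence). *Let the game have gap $\Delta$, and let the rates (2) be $20K^2/\Delta^2$-separated. There are $T_0$ and $c>0$, depending on the game and the rates, with the following property. Let $T\ge T_0$, let the start in frame $T$ be anchored at any profile $s$, and put $s^*=\Phi_N(s)$. With probability at least $1-T^{-c}$,*
$$
1-p_{ns_n^*}(\tau)\le K\tau^{-1/2}e^{\sqrt{2\log\tau}}\quad\text{for all $n$ and all }\ \tau\ge T+\frac{K\log T}{\Delta\,\eta_N(T)} .\tag{3}
$$
*On this event, $p(\tau)$ converges to the pure NE $s^*$. If $s$ is itself a NE, the bound holds for all $\tau\ge T$.*

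The proof is in Appendix C. No reset is used in Theorem 1.

**Corollary 1** (A game-independent tuning). *Let each client draw $\alpha_n$ independently and uniformly from $[0,1)$, run (1)–(2) from any scores, and reset in the frames $2,4,8,\dots$.*

1. *In every offloading game without ties, $p(\tau)$ converges almost surely to a pure NE, and the bound in (3) holds for all large $\tau$.*
2. *Against arbitrary costs in $[0,1]$, each client's expected regret with respect to any fixed node up to frame $t$ is $O(\sqrt t\,(K+\log^2t))$. The constant depends only on $c_n$ and $\rho_n$.*

The proof is in Appendix D.

### B. Cycling under rates of the same order

**Theorem 2** (Cycling). *Let seven clients use (1)–(2) without resets, with a common exponent $\alpha$ and arbitrary $c_n,\rho_n$. There is an offloading game with six nodes, $K=3$, deterministic affine costs and gap*
$$c_0\,\rho\,\min_nc_n/\max_nc_n,$$
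*where $c_0>0$ is an absolute constant, with the following property. The event that $p(\tau)$ does not converge and has a limit point that is not a NE has*

1. *probability at least $1-1/T$ from a start anchored at a certain profile, for all large $T$;*
2. *positive probability from zero scores in frame $2$.*

*The same two conclusions hold for all sufficiently close games.*

The game is described in Section VI, and the proof is in Appendix E.

**Remark 1.** The costs in Theorem 2 can be made arbitrarily small, so the weak-congestion condition of [1, Lemma 3] holds. Taking $\alpha=3/4$ and large $c_n$ also gives $\sum\eta_n=\infty$, $\sum\eta_n^2<\infty$ and $\gamma_n(\tau)>1/\tau$. These conditions together therefore do not imply convergence.

**Corollary 2** (Required spread). *Let $N\ge7$ clients have a common exponent and $c_1\ge\dots\ge c_N$. Consider the property that, in every game with gap $\Delta$ and $K=3$, play converges from every anchored start with probability tending to one as $T\to\infty$. It holds if $c_n/c_{n+1}=180/\Delta^2$ for all $n$. It can hold only if*
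$$c_1/c_N\ge(c_0\rho/\Delta)^{\lfloor (N-1)/6\rfloor}.$$

*Proof.* Sufficiency is Theorem 1. Suppose that $c_n/c_{n+6}\le c_0\rho/\Delta$ for some $n$. Let clients $n,\dots,n+6$ play the game of Theorem 2, and give every other client one private node. This game has gap $\Delta$ and violates the property. So the property forces $c_n/c_{n+6}>c_0\rho/\Delta$ for all $n$. Multiply over $n=1,7,13,\dots$. ∎

### C. Efficiency

Let $C(s)$ be the sum of the mean costs at $s$, and let $C^*=\min_sC(s)$. The price of total anarchy is the time average of the realized total cost, divided by $C^*$.

**Corollary 3.** *Under Corollary 1, in a game without ties, the price of total anarchy converges almost surely to $C(s^*)/C^*$, where $s^*$ is the limiting NE. It is thus asymptotically at most the price of anarchy of pure equilibria.*

*Proof.* The conditional mean of the total cost tends to $C(s^*)$. Apply the strong law for bounded martingale differences. ∎

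## VI. Numerical Illustration

This section describes the game of Theorem 2. Its numbers are exact values for the limit system of Appendix E and form part of the proof.

### A. Evaluation setting

The nodes are $u,v,e_1,\dots,e_4$. We give unscaled costs $l^\circ$. Client $J$ has three candidates, with
$$l^\circ_{Ju}(x)=1000+56(x-2),\qquad l^\circ_{Je_1}(x)=1024,\qquad l^\circ_{Jv}(x)=1023+10(x-2).$$

The other six clients are *relays*. A relay has a home node, an away node and parameters $(O,R,x_0)$. It pays $1000$ when away. At home it pays
$$1000-\frac{40}R+\Big(\frac{40}R+\frac{40}O\Big)(x-x_0).$$

| Relay | Home | Away | $O$ | $R$ | $x_0$ |
|---|---|---|---|---|---|
| $P$ | $u$ | $v$ | 1 | 1 | 2 |
| $Q$ | $v$ | $u$ | 1 | 0.1 | 1 |
| $B_1$ | $e_1$ | $e_2$ | 2.5 | 4 | 1 |
| $B_2$ | $e_2$ | $e_3$ | 3.5 | 3.5 | 1 |
| $B_3$ | $e_3$ | $e_4$ | 3.5 | 3.5 | 1 |
| $B_4$ | $e_4$ | $u$ | 3.5 | 3.5 | 1 |

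All feasible costs lie in $[600,1480]$. A client's costs on different nodes differ by at least $1$.

In the limit system, every client plays its leader. The rescaled lag $z_k\in[0,40]$ of another node changes at a rate equal to its cost minus the leader's cost, and is capped at $40$. A node whose lag falls to $0$ becomes the leader. A client is *at rest* if all its nonzero lags equal $40$.

Call a relay's home *crowded* if at least $x_0$ other clients are on it. A relay at rest at home leaves after time $O$ with $x_0$ others there. A relay at rest away returns after time $R$ with $x_0-1$ others there. After either switch it comes to rest within the same time again, provided its new node remains the cheaper one.

### B. Evaluation result

Suppose that at time $0$ client $J$ is at rest on $u$, and $P,Q$ are at rest at home. Suppose that $B_4$ occupies $u$ during $[0,w]$, where $7.3\le w\le7.7$. Then $P$ is away during $[1,w+1]$, and $Q$ is away during $[2,w+1.1]$. Client $J$ evolves as follows, with $\xi=(24w-170.4)/23\in(0.2,0.63)$.

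| Interval | Others on $u$ | Others on $v$ | Costs of $(u,e_1,v)$, less 1000 | Leader | Final lags of $(u,e_1,v)$ |
|---|---|---|---|---|---|
| $[0,1]$ | $P,B_4$ | $Q$ | $56,24,23$ | $u$ | $0,\ 8,\ 7$ |
| $[1,2]$ | $B_4$ | $P,Q$ | $0,24,33$ | $u$ | $0,\ 32,\ 40$ |
| $[2,3]$ | $Q,B_4$ | $P$ | $56,24,23$ | $u$ | $0,\ 0,\ 7$ |
| $[3,w]$ | $Q,B_4$ | $P$ | $56,24,23$ | $e_1$ | $40,\ 0,\ 10-w$ |
| $[w,w+1]$ | $Q$ | $P$ | $0,24,23$ | $e_1$ | $16,\ 0,\ 9-w$ |
| $[w+1,w+1.1]$ | $P,Q$ | none | $56,24,13$ | $e_1$ | $19.2,\ 0,\ 7.9-w$ |
| $[w+1.1,9]$ | $P$ | $Q$ | $0,24,23$ | $e_1$ | $23\xi,\ 0,\ 0$ |
| $[9,9+\xi]$ | $P$ | $Q$ | $0,24,23$ | $v$ | $0,\ \xi,\ 0$ |

Since $\xi<1$, the visit of $J$ to $v$ does not dislodge $Q$. By time $12$, the clients $J,P,Q$ are again at rest on their initial nodes.

Whatever the value of $w$, client $J$ occupies $e_1$ exactly during $[3,9]$. Suppose each $B_i$ is at rest at home when its home next becomes crowded. Then $B_1,\dots,B_4$ are away during
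$$[5.5,13],\qquad[9,16.5],\qquad[12.5,20],\qquad[16,23.5].\tag{4}$$
They are at rest at home again at times $17,\ 20,\ 23.5,\ 27$.

So a new lap begins at time $16$, with $w=7.5$. It crowds the four homes at times $19,\ 21.5,\ 25,\ 28.5$, in each case at least $1.5$ after the relay has come to rest.

The decisive event is the move of $J$ at time $3$. Its best response is $v$, but the recent congestion of $v$ has given $e_1$ a head start. Separation of the rates rules out such moves.

## VII. Conclusion

For Exp3-IX in offloading games without ties, the relative learning rates can decide whether play converges. Rates of the same order admit permanent cycles. Separated rates lead to a pure NE with high probability from a late anchored start, and almost surely when sparse resets are added.

The guarantees are asymptotic. The proof needs $\log T$ to be large compared with the spread of the rates, so $T_0$ is very large. It remains open whether separated rates give almost sure convergence from uniform priors without resets. Volatile candidate sets and private frame counters are also not covered.

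## Appendix

### A. Proof of Lemma 1

Set $l_{nk}(0)=0$, and extend $l_{nk}$ as a constant beyond the feasible loads.

Consider any move of client $j$, from $a$ to $b$. Let $x$ be the load vector just before it, and put
$$\theta_n=\min_{k\in\mathcal K_n}l_{nk}(x_k+1).$$
We claim that at every later profile of $\Pi_j(s)$:

- (i) the load vector is $x$, or $x+\mathbb 1_u-\mathbb 1_v$ for some nodes $u\ne v$;
- (ii) each client $n\le j$ is on a node $k$ with $l_{nk}(x_k)\le\theta_n$.

Just before the move, no client $n<j$ has an improving node, so (ii) holds for these clients. Since $b$ is a best response,
$$l_{jb}(x_b+1)=\theta_j<l_{ja}(x_a).\tag{5}$$
Hence (i) and (ii) hold just after the move.

Suppose they hold at some profile. If the load vector is $x$, then by (ii) no client $n\le j$ can improve, and the path ends. Otherwise let $n$ be the next mover.

- *The mover is not on $u$.* It pays at most $\theta_n$, and every destination other than $v$ costs at least $\theta_n$. So it moves to $v$ and pays $l_{nv}(x_v)<\theta_n$. The load deficit passes to the node it left.
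- *The mover is on $u$.* Each choice $k$, including staying, costs at most $l_{nk}(x_k+1)$. Its best response therefore costs at most $\theta_n$. The load on its new node $k$ is at least $x_k$, so (ii) persists. The excess load passes to $k$, or cancels the deficit if $k=v$.

This proves the claim.

Until client $j$ moves again, (i) and (5) show that it pays at most $\theta_j$. Only the node $v$ can then be improving, which proves statement 1.

Applying this cost bound to each later move of $j$ shows that $j$ pays less than $l_{ja}(x_a)$ for the rest of the path. By (i), returning to $a$ would cost at least $l_{ja}(x_a)$. This proves statement 2. Finiteness follows by induction on $j$. ∎

### B. Proof of Lemma 2

Fix a client and drop its index. Constants may depend on the game and the rates.

*(E1).* A live node has $p_k\ge\tau^{-1/2}e^{\sqrt{L_\tau}}/K$. Its score increment is at most $\eta/p_k$ and has conditional variance at most $\eta^2/p_k$. The conditional mean of the increment differs from $\eta\bar l_k$ by at most $\eta\gamma/p_k$.

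Over $[t,t+W_t)$, the total bias and the total conditional variance are therefore $O(e^{-3\sqrt{L_t}/4})$. Each increment is $O(e^{-\sqrt{L_t}})$.

Freedman's inequality [18] says that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches absolute value $x$ with probability at most $2e^{-x^2/(2(V+bx))}$. With $x=1/4$, this is $O(t^{-3})$. Sum over $t\ge T$.

*(E2).* Call $k$ *deep* if $d_k(\tau)>L_\tau+\sqrt{L_\tau}$. In each frame of $[t,t+W_t)$, the conditional probability that $k$ is played while deep is at most $e^{-L_t-\sqrt{L_t}}$. Let $m=\lceil12\sqrt{L_t}\rceil$. For large $t$, the probability of $m$ such plays is at most
$$\big(W_te^{-L_t-\sqrt{L_t}}\big)^m\le t^{-3}.$$
Exclude these events for all $t\ge T$.

Let $\lambda>0$ be the least mean cost. Some node is a leader in at least $W_t/K$ frames of the window. Apply (E1) between the first and last of these frames. The minimum score then grows over the window by at least
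$$\lambda\,\eta(t+W_t)\,(W_t/K-1)-\tfrac12,$$
which exceeds $3L_t$ for large $t$.

No node is deep in frame $T$. If $k$ becomes deep in frame $t$, its lag is then at most $L_t+\sqrt{L_t}+1/\rho$. While it stays deep within the window, its score grows by at most $m/\rho$. Hence it ceases to be deep within the window, and until then its lag is at most $L_t+O(\sqrt{L_t})$. This gives (E2).

*(E3).* We use the exponential-moment argument of Neu [3]. For $\ell\in[0,\sigma]$,
$$\frac{\gamma\ell/\sigma}{p_k+\gamma}\le\frac{\gamma\ell/\sigma}{p_k+\gamma\ell/\sigma}\le\log\Big(1+\frac{\gamma\ell}{\sigma p_k}\Big).$$
Since $\gamma=\rho_n\eta$, it follows that for fixed $r$ the process
$$\exp\Big(\frac{\rho_n}\sigma\Big[y_k(t')-y_k(r)-\sum_{r\le\tau<t'}\eta\bar l_k\Big]\Big)$$
is a supermartingale in $t'$. So the bracket ever exceeds $\varepsilon L_t-1$ with probability at most $e^{-\rho(\varepsilon L_t-1)/\sigma}$.

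Apply this at the $t^{o(1)}$ points $r$ of a grid of spacing $\lfloor1/\eta(t)\rfloor$ in the window. For any other $r$, use the preceding grid point. Scores are monotone, so this adds at most $1$ to the bound. ∎

### C. Proof of Theorem 1

Put
$$\varepsilon=\frac\Delta{10K},\qquad A=\frac{2K}\Delta,\qquad L=L_T,\qquad \eta_n=\eta_n(T).$$
Fix $h\ge1$ with $NKe^{-h}\le\varepsilon$. We work on (E1), (E2) and (E3)$_T$. By Lemma 2, these hold with probability at least $1-T^{-c}$ for some $c>0$. The rest of the proof is deterministic, with $T$ sufficiently large.

Separation gives
$$A\eta_j/\eta_{j-1}\le\varepsilon,\qquad \eta_1/\eta_N=o(L).\tag{6}$$
On $[T,T+W_T]$ we have $\frac34\eta_n\le\eta_n(\tau)\le\eta_n$. Also $AL/\eta_N=o(W_T)$.

**Step 1: estimates for one client.** Write $D_{ka}=y_k-y_a$. We use three thresholds for a client's commitment to a node $a$. The client is

- *decided on $a$* if $D_{ka}\ge h$ for all $k\ne a$;
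- *ready on $a$* if $D_{ka}\ge(1-\varepsilon)L$ for all $k\ne a$;
- *locked on $a$* if $D_{ka}\ge L_\tau-2\sqrt{L_\tau}$ for all $k\ne a$.

If all other clients are decided, a client's expected costs are within $\varepsilon$ of its costs against their leaders.

Let $S$ denote the sum of the client's learning rates over $[t,t')$, called its *total step*. We use three facts.

**(F0)** While the client is decided on $a$, each $D_{ka}$ falls by at most $2\eta_n$ per frame. Indeed, $p_a\ge1/2$.

**(F1)** Let $t'\le t+W_t$. Suppose that on $[t,t')$ the lag $d_a$ is bounded by a constant and $\bar l_k-\bar l_a\ge\mu$. Then
$$D_{ka}(t')\ge\min\Big\{D_{ka}(t)+\mu S,\ \ L_t-\tfrac32\sqrt{L_t}+\min(\mu,0)S\Big\}-1.$$
If $k$ is live throughout, this is (E1) for $k$ and $a$. Otherwise, $D_{ka}\ge L_t-\frac32\sqrt{L_t}$ just after the last frame in which $k$ is not live, and (E1) applies from there.

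**(F2)** Let $[t,t']\subseteq[T,T+W_T]$. Suppose that on $[t,t')$ the node $a$ is live and $\bar l_k-\bar l_a\le\mu$. Then
$$D_{ka}(t')\le(1+2\varepsilon)L+\mu S.$$
This follows from (E2) in frame $t$, (E3)$_T$ for $k$, and (E1) for $a$.

**Step 2: the induction.** We prove the following for $j=0,\dots,N$, with the convention $1/\eta_0=0$.

> **Claim $j$.** Let $s$ be any profile, and suppose clients $1,\dots,j$ are ready on their nodes in $s$ in a frame $t_0\in[T,T+W_T]$. Let $t^*$ be the first frame from $t_0$ on in which some client $n>j$ is not decided on $s_n$, capped at $T+W_T$. Then:
>
> (a) for $t_0\le\tau<t^*$, the distribution $p(\tau)$ gives probability at least $1-\varepsilon$ to the profiles of $\Pi_j(s)$;
>
> (b) for $t_0+AL/\eta_j\le\tau\le t^*$, clients $1,\dots,j$ are locked on $\Phi_j(s)$.

Claim $0$ follows from the choice of $h$. Assume Claim $j-1$. Everything below is asserted only up to $t^*$, and $D$ and $S$ refer to client $j$.

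The path $\Pi_j(s)$ consists of paths $\Pi_{j-1}(s^0),\dots,\Pi_{j-1}(s^q)$, joined by moves of client $j$. Here $s^0=s$ and $q\le K-1$. Let $a_i$ be the node of $j$ in $s^i$. In stage $i$, call $a_0,\dots,a_{i-1}$ *old*, and call the remaining nodes other than $a_i$ *new*. Define
$$m_0=1-\varepsilon,\qquad m_i=\Delta-(3i+7)\varepsilon\quad(1\le i\le q).$$
All these margins are at least $3\varepsilon$. We show that stage $i$ begins in the following state:

$(\ast)$ Clients $1,\dots,j-1$ are ready on $s^i$. Also $D_{ka_i}\ge h+2$ for old $k$, and $D_{ka_i}\ge m_iL$ for new $k$.

This holds for $i=0$. Suppose it holds for $i$, and write $a=a_i$.

Claim $j-1$ applies for as long as $j$ stays decided on $a$. By its part (a) and Lemma 1, every old node satisfies $\bar l_k-\bar l_a\ge\Delta-2\varepsilon$ during this period. By (F1), old nodes therefore keep $D_{ka}\ge h+1$. The stage has three parts.

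*Settling of the faster clients.* In the first $\lceil AL/\eta_{j-1}\rceil$ frames, client $j$ makes a total step of at most $\varepsilon L+1$, by (6). By (F0), new nodes keep
$$D_{ka}\ge(m_i-2\varepsilon)L-2.$$
So $j$ stays decided throughout these frames. From then on, the faster clients are locked on $\Phi_{j-1}(s^i)$, up to and including the first frame in which $j$ is undecided.

*Waiting.* Let $l_k$ be the cost of node $k$ to client $j$ against $\Phi_{j-1}(s^i)$. Now $|\bar l_k-l_k|\le\varepsilon$. Measure $S$ from the start of this part.

If $i=q$, no node is improving. By (F1), client $j$ stays decided, and it is locked whenever $S\ge L/(\Delta-2\varepsilon)$. This completes the last stage.

If $i<q$, put $b=a_{i+1}$ and $g=l_a-l_b\in[\Delta,1]$. Apply (F2) to $b$. It shows that client $j$ first becomes undecided in a frame $t'$ with
$$(g-2\varepsilon)S\le(1+2\varepsilon)L+1.\tag{7}$$
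We bound $D_{ka}$ up to $t'$ for new nodes $k\ne b$.

- If $i\ge1$, then $b$ is the only improving node, by Lemma 1. So (F1) gives $D_{ka}\ge(m_i-2\varepsilon)L-3$.
- If $i=0$, then $l_k\ge l_b+\Delta$, so $\bar l_k-\bar l_a\ge-(g-\Delta+2\varepsilon)$. Moreover,
$$\frac{g-\Delta+2\varepsilon}{g-2\varepsilon}\le1-\Delta+4\varepsilon.$$
Hence (F1) and (7) give
$$D_{ka}\ge(1-3\varepsilon)L-3-(1-\Delta+4\varepsilon)\big[(1+2\varepsilon)L+1\big]\ge(\Delta-9\varepsilon)L-4 .$$

In both cases $D_{ka}\ge(m_{i+1}+\varepsilon)L-4$. So in frame $t'$ only $b$ has fallen below $h$, and (F0) gives $0\le D_{ba}(t')<h$.

*Switching.* Continue from $t'$ until the total step of $j$ first reaches $(2h+4)/(\Delta-2\varepsilon)$. This takes $O(1/\eta_j)$ frames. By (6) and (F0), each faster client loses only $o(L)$ from its score differences. These clients were locked, so they remain ready, and the bounds $|\bar l_k-l_k|\le\varepsilon$ persist.

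While $a$ and $b$ are live, (E1) shows that their scores grow by $O(1)$ in this part. Their lags therefore stay bounded, and they stay live. Since $b$ is the best response, $\bar l_k-\bar l_b\ge\Delta-2\varepsilon$ for all $k\ne b$. Also $D_{kb}(t')\ge D_{ka}(t')-h$. At the end of the part, (F1) gives
$$D_{kb}\ge\min\Big\{D_{ka}(t')+h+4,\ L-\tfrac32\sqrt L\Big\}-1\qquad(k\ne b).$$
This includes $k=a$, for which $D_{aa}=0$. Thus $(\ast)$ holds for $i+1$.

During the switch, (F1) also shows that old nodes keep $D_{ka}\ge h$ and that new nodes other than $b$ keep $D_{kb}\ge h$. So the two profiles $\Phi_{j-1}(s^i)$ and $s^{i+1}$ together have probability at least $1-\varepsilon$. Outside the switches, Claim $j-1$ gives the required bound. This proves (a).

Each stage uses a total step of at most
$$\varepsilon L+\frac{(1+2\varepsilon)L}{\Delta-2\varepsilon}+O(1)\le\frac{3L}{2\Delta},$$
and hence at most $2L/(\Delta\eta_j)$ frames. There are at most $K$ stages, which proves (b).

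**Step 3: all later frames.** An anchored start makes every client ready. By Claim $N$, all clients are locked on $s^*$ from frame $t_1=T+AL/\eta_N$ to frame $T+W_T$.

Suppose $t$ is the first later frame in which some client is not locked on $s^*$. Put
$$r=t-\big\lceil2L_t/(\Delta\eta_N(t))\big\rceil.$$
Then $r\ge t_1$ and $t-r\le W_r$. On $[r,t)$, each alternative node costs its client at least $\Delta/2$ more than the equilibrium node. Each client makes a total step of at least $2L_t/\Delta$. By (F1), for every $n$ and every $k\ne s_n^*$,
$$D_{ks_n^*}(t)\ge L_r-\tfrac32\sqrt{L_r}-1\ge L_t-2\sqrt{L_t},$$
which is a contradiction.

A locked client satisfies the bound in (3). If $s$ is a NE, then (F1) applied from frame $T$ shows that all clients are locked from the start. ∎

### D. Proof of Corollary 1

*Convergence.* The exponents are almost surely distinct. Condition on them. Between the resets in frames $T=2^r$ and $2T$, the process is the one in Theorem 1. For large $r$, the threshold in (3) is below $2T$.

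The failure probabilities $2^{-cr}$ are summable. By the Borel–Cantelli lemma, the conclusion of Theorem 1 holds in all but finitely many of these epochs. So from some epoch on, each reset is anchored at a NE. By the last assertion of Theorem 1, that NE never changes again, and the bound in (3) holds throughout.

*Regret.* Fix a node $k$, and let $H_\tau=-\log p_k(\tau)$. Let $\hat l$ be the vector of cost estimates in (1), so that the score increment is $\eta\hat l$. Between resets, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\langle p,\hat l\rangle-\hat l_k\le\frac{H_\tau-H_{\tau+1}}{\eta(\tau)}+\frac{\eta(\tau)}2\langle p,\hat l^2\rangle .$$
In conditional expectation:

- $\langle p,\hat l\rangle$ is at least the incurred cost minus $K\gamma$;
- $\hat l_k$ is at most the cost of $k$;
- $\langle p,\hat l^2\rangle$ is at most $K$.

Summation by parts bounds the expected regret of an epoch ending in frame $t$ by
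$$\frac{\mathbb E\max_\tau H_\tau}{\eta(t)}+O(K\sqrt t).$$

At the start of the epoch, $H_\tau\le L_t+\log K$. It increases only when $k$ is played, and then by at most $1/\rho_n$. The probability that $k$ is ever played with $p_k<t^{-2}$ is at most $1/t$. Hence $\mathbb E\max H_\tau=O(\log t+\log K)$.

Since $1/\eta(t)=O(\sqrt t\log t)$, the epoch contributes $O(\sqrt t(K+\log^2t))$. The sum over epochs has the same order. ∎

### E. Proof of Theorem 2

For $\sigma\in(0,1]$, give client $n$ the deterministic costs
$$l_{nk}=\frac{\sigma}{1500}\cdot\frac{\min_ic_i}{c_n}\;l^\circ_{nk}.$$
These are at most $\sigma$. Moreover, $\eta_n(\tau)l_{nk}=\tilde\eta(\tau)l^\circ_{nk}$ for a sequence $\tilde\eta$ common to all clients.

**Step 1: the limit system.** A *limit path* consists of Lipschitz functions $Y_{nk},V_{nk}$ on $[0,25]$, with lags $z_{nk}=Y_{nk}-\min_{k'}Y_{nk'}$, such that:

- (L1) $z_{nk}\le40$.
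- (L2) Almost everywhere $\dot Y_{nk}\le\dot V_{nk}$, with equality where $z_{nk}<40$.
- (L3) Suppose that, on an interval, the other clients with candidate $k$ have unique leaders, and $x$ of them lead with $k$. Then $\dot V_{nk}=l^\circ_{nk}(x+1)$ there.

While a client's costs are constant, these conditions force the rule of Section VI. Below the cap, a lag moves at the stated rate. At the cap, a node that is worse than the leader stays there, because its lag would increase anywhere below the cap. A better node leaves the cap at once, by the inequality in (L2). When its lag reaches $0$, the equality in (L2) makes it the unique leader immediately afterwards.

In the lap of Section VI, no two clients that share a node switch at the same time. So every limit path that meets the assumptions of that lap follows it.

**Step 2: return to a fixed state.** Let $z^*$ be the state at time $14$ of the lap. It does not depend on $w$, because $J,P,Q$ are then at rest and the $B_i$ are governed by (4).

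Let $z^0$ be the state in which all clients are at rest, with $J$ on $u$, the relays $B_1,B_2$ away, and the other relays at home. From $z^0$:

- $B_1$ returns at time $4$, and $B_2$ returns at time $7.5$;
- $B_3$ is away during $[3.5,11]$;
- $B_4$ is away during $[7,14.5]$.

So a lap with $w=7.5$ begins at time $7$. Each $B_i$ comes to rest at home at least $1.5$ before that lap crowds its home. From $z^*$, such a lap begins at time $2$.

Now change the initial lags by at most $\delta$. The switching times of the $B_i$ just described solve linear equations with nonzero slopes, so they change by $O(\delta)$. Clients $J,P,Q$ come to rest within time $O(\delta)$.

Fix $\delta>0$ so small that the lap has $w\in[7.3,7.7]$ and the relays still come to rest in time. Then every limit path that starts within $\delta$ of $z^0$ or $z^*$ passes exactly through $z^*$ at a time in $[1,25]$. On the way, at time $5$ of the lap, the leaders of $J,P,Q$ are $e_1,v,u$, and all their other lags are at least $5$.

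**Step 3: transfer to the algorithm.** We claim that there is an absolute constant $\varepsilon\in(0,1/4)$ with the following property. Fix any rates as in the theorem, any $\sigma$, and any perturbation of $l^\circ$ by at most $\varepsilon$. Let $t$ be large. Suppose that (E1), (E2) and (E3)$_t$ hold, and that $40d(t)/L_t$ is within $\delta$ of $z^0$ or $z^*$. Then:

- in some later frame $t'$, the vector $40d(t')/L_{t'}$ is within $\delta$ of $z^*$;
- in some frame between $t$ and $t'$, clients $J,P,Q$ lead with $e_1,v,u$, and all their other lags are at least $L_t/10$.

Suppose not. Take counterexamples with $\varepsilon\to0$ and with $t\to\infty$ fast enough, relative to the other parameters, that all terms which vanish for fixed parameters tend to zero.

Measure time by $(40/L_t)\sum\tilde\eta$. Then $25$ time units take fewer than $W_t$ frames. Subtract from each client's scores their minimum in frame $t$. Multiply these scores, and the sums $\sum\eta_n\bar l_{nk}$, by $40/L_t$.

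The rescaled sums are uniformly Lipschitz. The rescaled scores are nondecreasing, and by (E3)$_t$ their increments exceed those of the sums by at most $40\varepsilon$. By the Arzelà–Ascoli argument, a subsequence converges uniformly to Lipschitz functions $Y,V$.

Now (E2) gives (L1), and (E1) and (E3)$_t$ give (L2). A node with positive limiting lag has vanishing probability, which gives (L3). So $(Y,V)$ is a limit path. Step 2 and uniform convergence contradict the choice of the counterexamples. This proves the claim.

**Step 4: the anchored start.** Take $\sigma=\rho\varepsilon/8$. The unperturbed game then has the stated gap, with $c_0=\varepsilon/12000$. The argument also works for any smaller $\sigma$.

Start in frame $T$, anchored at the leaders of $z^0$. By Lemma 2, the events (E1), (E2) and (E3)$_t$ for all $t\ge T$ hold together with probability $1-O(T^{-2})$. On this event, Step 3 can be iterated forever.

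Thus $p_{Ju}(\tau)$ has both $1$ and $0$ as limit points. Moreover, $p(\tau)$ has a limit point with $J,P,Q$ on $e_1,v,u$. There $J$ gains by moving to $v$, so that point is not a NE. This proves statement 1.

**Step 5: zero initial scores.** Fix a large $T$. Let $y^*_{nk}$ equal $0$ on the leaders of $z^0$ and $L_T$ elsewhere. Consider the finite history in which every client, in every frame before $T$, plays a node minimizing $y_{nk}-y^*_{nk}$. This history has positive probability.

Score increments are at most $\sigma/\rho\le1$. So along this history,
$$y_{nk}-y^*_{nk}\le\max\Big\{0,\ 1+\min_{k'}(y_{nk'}-y^*_{nk'})\Big\}.$$
By frame $T$, the sum of each client's scores is at least a constant times $\sum_{\tau<T}\eta_n(\tau)$, which exceeds $3L_T$. Hence some difference $y_{nk}-y^*_{nk}$ is positive, and so all of that client's differences lie within $1$ of each other.

The state in frame $T$ is therefore anchored, and statement 2 follows from statement 1. ∎
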